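# Sharp Worst-Case Rates for Finitely Many Weights in the Bi-Criteria Model of Stochastic Mixed Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean–CVaR model of Luo, Du and Zhang scalarizes a stochastic mixed vector variational inequality with one deterministic weight. We ask how far it can be improved by allowing $K$ optimally chosen weights. Firstly, we show that the original model can miss the unique solution and return a point that solves no scenario. Secondly, we determine the worst-case order of the error in the optimal value, relative to scenario-dependent weights. We fix the dimension $n$ and the number $m\ge2$ of criteria, bound the first-order data at an optimal decision, and bound the $p$th moment of the Lipschitz modulus of the convex mixed terms. For $m\le n$, the order is $K^{-(2+\min\{p,2\})/(2m-2)}$. For $m>n$, it is $(\ln K/K)^{(2+p)/(2n-1)}$ if $p\le 2-2/n$, and $K^{-2/n}$ otherwise. Finally, for every $K$, we construct a uniquely solvable, strongly monotone problem whose solution is missed by the $K$-weight model.

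**Keywords:** mixed vector variational inequality; bi-criteria model; finite adaptability; quantization; lower bound

**MSC:** 90C33; 90C15; 90C29

## 1. Introduction

Fix $n\ge1$, $m\ge2$, a nonempty closed convex set $D\subseteq\mathbb R^n$ and a random vector $\xi$. For $j=1,\dots,m$, let $F_j(x,\xi)\in\mathbb R^n$ and $g_j(x,\xi)\in\mathbb R$ be continuously differentiable, with $g_j(\cdot,\xi)$ convex. The stochastic mixed vector variational inequality problem (SMVVIP) asks for $x\in D$ such that, almost surely,

$$
\big((y-x)^TF_j(x,\xi)+g_j(y,\xi)-g_j(x,\xi)\big)_{j=1}^m\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in D. \tag{1}
$$

Luo, Du and Zhang [1] combine the components of (1) with a weight $\lambda$ from the unit simplex. They minimize, over $(x,\lambda)$, a combination of the mean and the conditional value at risk (CVaR) of the resulting gap function. They prove convergence of sampled and truncated versions of this model. For the truncation, their assumption (A2) requires the mixed term $g=(g_1,\dots,g_m)$ to have a square-integrable Lipschitz modulus.

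Sections 3 and 5 of [1] assert that the scalarized stochastic problem is equivalent to (1). However, the weight that certifies (1) generally depends on $\xi$. Keeping it deterministic creates an error that persists as the sample size grows. We determine how quickly additional deterministic weights remove this error, and how the answer depends on the mixed term.

For problems without mixed terms, Zhao et al. [2], Luo and Zhang [3] and Dong et al. [4] built deterministic models on the same scalarization. Yang et al. [5] proposed the bi-criteria model for scalar inequalities. Regularized gap functions go back to Fukushima [6]. Charitha and Dutta [7] studied them for deterministic vector inequalities, and Tanabe et al. [8] for composite multiobjective problems. Our benchmark applies their construction scenario by scenario.

Preparing $K$ responses in advance is the finite adaptability of Bertsimas and Caramanis [9]. Kedad-Sidhoum et al. [10] studied its convergence, and Kurtz [11] bounded the number of responses needed in robust problems. For general risk measures, Rezaei et al. [12] obtained the upper bound $O(K^{-a/\dim\xi})$ for convex problems with compact uncertainty and uniformly $a$-Hölder data. Our rates do not involve $\dim\xi$, need no compact support, and have matching lower bounds. Random codebooks, volume bounds and the order $K^{-2/d}$ for quadratic losses in dimension $d$ are classical in quantization [13], and we use them below. The new point is that distinct mixed terms change the shape of the set of nearly optimal weights, and with it the exponent.

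Our contributions are the following.

- We give an explicit counterexample to the asserted equivalence, valid for all risk parameters (Example 1).
- Under a bound on the first-order data at an optimal decision, we find the exact worst-case order of the value error for every moment condition on the mixed terms (Theorems 1 and 2). The critical moment is $2$ when $m\le n$, which is the exponent in (A2). It is $2-2/n$ when $m>n$.
- Under the same bound, we show that no moment condition is needed if the mixed terms coincide or (1) is solvable (Theorem 1). Even then, no fixed number of weights always recovers the solution (Theorem 3).

Throughout, $d:=\min\{n,m-1\}$, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ are the unit vectors, and $e:=e_n$. The unit simplex of $\mathbb R^m$ is $\Lambda$, and $\Lambda_T$ is the face of weights supported in $T$. For a family $(v_j)$ we write $v_\lambda:=\sum_j\lambda_jv_j$. Gradients are taken in the decision variable. The positive constants $c,C$ may change from line to line and depend at most on $n$, $m$, the moment $p$ and the confidence level $\beta$.

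## 2. Preliminaries

**Definition 1** ([1,6]). For $x\in D$ and $\lambda\in\Lambda$, the regularized gap function is

$$
h(x,\lambda,\xi):=\max_{y\in D}\Big\{(x-y)^TF_\lambda(x,\xi)+g_\lambda(x,\xi)-g_\lambda(y,\xi)-\tfrac12\|x-y\|^2\Big\}. \tag{2}
$$

We have set the regularization parameter $\alpha$ of [1] equal to $1$. The general case reduces to this one by passing to $\alpha D$, $F_j(x/\alpha,\xi)$ and $\alpha g_j(x/\alpha,\xi)$, which multiplies the gap by $\alpha$. If $D=\mathbb R^n$ and $g=0$, then $h=\frac12\|F_\lambda\|^2$.

**Definition 2** ([7,8]). The exact residual is $G(x,\xi):=\min_{\lambda\in\Lambda}h(x,\lambda,\xi)$.

We have $h\ge0$. For fixed $\xi$, the inequality in (1) holds if and only if $h(x,\lambda,\xi)=0$ for some $\lambda\in\Lambda$ [1, Theorem 2 and Section 3]. Thus it holds if and only if $G(x,\xi)=0$.

**Definition 3** ([5,14]). For $r\in[0,1]$, $\beta\in(0,1)$ and a random variable $Y\ge0$, let

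$$
\mathcal R(Y):=(1-r)\mathbb E Y+r\inf_{u\in\mathbb R}\Big\{u+\frac{\mathbb E[Y-u]_+}{1-\beta}\Big\}.
$$

The functional $\mathcal R$ is monotone and fixes constants. For $Y,Y'\ge0$, the definition gives

$$
\mathbb EY\le\mathcal R(Y),\qquad \mathcal R(Y+Y')\le\mathcal R(Y)+\frac{\mathbb EY'}{1-\beta}. \tag{3}
$$

The model (24)–(25) of [1] minimizes $\mathcal R(h(x,\lambda,\xi))$ over $D\times\Lambda$.

## 3. Bi-Criteria Model with Finitely Many Weights

We begin by showing that one weight is not enough.

**Example 1.** Let $n=m=2$, $D=\mathbb R^2$, $g=0$, and let $\xi$ be uniform on $[-1,1]$. Put

$$
F_1(x,\xi)=x+(\xi-1)(2,\xi)^T,\qquad F_2(x,\xi)=x+(\xi+1)(2,\xi)^T.
$$

With $t=\lambda_1-\lambda_2\in[-1,1]$, we have

$$
2h=(x_1+2\xi-2t)^2+(x_2+\xi^2-t\xi)^2.
$$

The solutions of scenario $\xi$ are multiples of $(2,\xi)^T$ and include $0$. Hence $0$ is the unique solution of (1).

Let $Z=1-r+\frac r{1-\beta}\mathbf 1_{\{|\xi|\ge\beta\}}$. Since $\mathbb P(|\xi|\ge\beta)=1-\beta$, we have $\mathcal R(h)\ge\mathbb E[Zh]$, with equality if $h$ is a nondecreasing function of $|\xi|$. Put $z=\mathbb E[Z\xi^2]=(1+r\beta+r\beta^2)/3<1$. By symmetry,

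$$
2\,\mathbb E[Zh]=(x_1-2t)^2+zt^2+(x_2+z)^2+\text{const}.
$$

The unique minimizer is $t=0$, $\bar x=(0,-z)^T$. At this point, $2h=4\xi^2+(\xi^2-z)^2$ increases with $|\xi|$. Therefore $\bar x$ is the unique optimal decision of the model of [1], for all $r$ and $\beta$. It satisfies $\|\bar x\|\ge1/3$ and solves no scenario. The optimal value is positive, so the scalarized problem (19) of [1] has no solution.

We now allow $K$ weights and use the best of them in each scenario:

$$
V_K:=\inf_{x\in D,\ \lambda^1,\dots,\lambda^K\in\Lambda}\mathcal R\Big(\min_{1\le k\le K}h(x,\lambda^k,\xi)\Big). \tag{4}
$$

The case $K=1$ is the model of [1]. The benchmark is

$$
\Theta(x):=\mathcal R(G(x,\xi)),\qquad V_\infty:=\inf_{x\in D}\Theta(x).
$$

The zeros of $\Theta$ are exactly the solutions of (1). We study the error

$$
\Delta_K:=V_K-V_\infty\ge0 .
$$

Every optimal decision $x$ of (4) satisfies $\Theta(x)-V_\infty\le\Delta_K$.

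Let $\delta(\xi):=\max_j\sup_{y\in D}\|\nabla g_j(y,\xi)\|$. If $D$ has nonempty interior, the least Lipschitz modulus of $g(\cdot,\xi)$ on $D$ lies between $\delta$ and $\sqrt m\,\delta$. The moment requirement in (A2) of [1] is then $\mathbb E\delta^2<\infty$. We use the following conditions.

**(N)** $\Theta$ has a minimizer $x^*$ with $\|F_j(x^*,\xi)+\nabla g_j(x^*,\xi)\|\le1$ almost surely, for all $j$.

**(B$_p$)** $\mathbb E\delta^p\le1$, where $p\ge0$. We set $\delta^0=1$, so (B$_0$) is no restriction.

Define the critical moment $p_c:=2$ if $m\le n$, and $p_c:=2-2/n$ if $m>n$. For $K\ge3$, put

$$
\omega_p(K):=\begin{cases}
K^{-2/d}, & p>p_c,\\[2pt]
K^{-(2+p)/(2d)}, & p\le p_c,\ m\le n,\\[2pt]
(\ln K/K)^{(2+p)/(2n-1)}, & p\le p_c,\ m>n.
\end{cases} \tag{5}
$$

We shall prove that $\omega_p(K)$ is the worst-case order of $\Delta_K$ under (N) and (B$_p$).

## 4. Convergence Analysis

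### 4.1. Upper Bounds for the Optimal Value

In the next two lemmas, we fix $\xi$ and $x\in D$ with $\|F_j(x,\xi)+\nabla g_j(x,\xi)\|\le1$ for all $j$. We suppress $\xi$ and write

$$
X(\lambda):=h(x,\lambda)-G(x).
$$

**Lemma 1.** *The function $X$ is convex and $0\le X\le\frac12$. There are $w\in\Lambda$, with support $T$ of size at most $d+1$, and vectors $v_1,\dots,v_m\in\mathbb R^n$ with the following properties.*

*(a) $X(\lambda)\le\frac12\|v_\lambda-v_w\|^2$ for all $\lambda\in\Lambda_T$.*

*(b) The number $M:=\max\{1,\frac12\max_{i,j}\|v_i-v_j\|\}$ is at most $1+2\delta$. It equals $1$ if $g_1=\dots=g_m$ or $G(x)=0$.*

*(c) Some unit vector $u$ satisfies $\sum_jw_j|u^Tv_j|\le2$.*

**Proof.** Let $L(\lambda,y)$ be the expression maximized in (2). It is affine in $\lambda$, so $X$ is convex. It is $1$-strongly concave in $y$, and convexity of the $g_j$ gives

$$
L(\lambda,y)\le\|y-x\|-\tfrac12\|y-x\|^2\le\tfrac12,\qquad L(\lambda,x)=0.
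$$

Hence $0\le X\le\frac12$, and the maximization may be restricted to $\|y-x\|\le2$. The minimax theorem gives a saddle point $(\lambda^*,y^*)$ with value $G(x)$. Let $J$ be the support of $\lambda^*$. Since $\lambda^*$ minimizes the affine function $L(\cdot,y^*)$ on $\Lambda$, this function equals $G(x)$ on $\Lambda_J$.

Put $v_j=F_j(x)+\nabla g_j(y^*)$. Optimality of $y^*$ means that

$$
(v_{\lambda^*}+y^*-x)^T(y-y^*)\ge0,\qquad\forall y\in D. \tag{6}
$$

For $\lambda\in\Lambda_J$ and $y\in D$, strong concavity and (6) give

$$
L(\lambda,y)\le G(x)-(v_\lambda-v_{\lambda^*})^T(y-y^*)-\tfrac12\|y-y^*\|^2\le G(x)+\tfrac12\|v_\lambda-v_{\lambda^*}\|^2.
$$

By Carathéodory's theorem, some $w\in\Lambda_J$ with at most $d+1$ nonzero entries satisfies $v_w=v_{\lambda^*}$. This proves (a).

Next, $\|v_j\|\le1+\|\nabla g_j(y^*)-\nabla g_j(x)\|\le1+2\delta$. If the $g_j$ coincide, then $v_i-v_j=F_i(x)-F_j(x)$ has norm at most $2$. If $G(x)=0$, then $x$ maximizes $L(\lambda^*,\cdot)$, so $y^*=x$ and $\|v_j\|\le1$. This proves (b).

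If $y^*=x$, any unit vector satisfies (c). Otherwise, let $u=(y^*-x)/\|y^*-x\|$. Monotonicity of $\nabla g_j$ gives

$$
u^Tv_j\ge u^T\big(F_j(x)+\nabla g_j(x)\big)\ge-1,
$$

and (6) with $y=x$ gives $u^Tv_w\le0$. Therefore

$$
\sum_jw_j|u^Tv_j|=u^Tv_w+2\sum_jw_j[-u^Tv_j]_+\le2.\qquad\square
$$

Property (c) controls one direction however steep the mixed terms are, but only relative to the sizes of the $w_j$. To use it, we sample weights more densely near the boundary of each face.

For $\kappa\in(0,1]$, define a probability measure $\nu_\kappa$ on $\Lambda$ as follows. Choose uniformly a pair $(T,j)$ with $j\in T\subseteq\{1,\dots,m\}$. Then draw from the Dirichlet distribution on $\Lambda_T$ with parameter $\kappa$ at $j$ and $1$ elsewhere. If $|T|=1$, this is a point mass. If $|T|=q+1\ge2$, its density in $q$ of the coordinates is

$$
\kappa(\kappa+1)\cdots(\kappa+q-1)\,\lambda_j^{\kappa-1}\ \ge\ \kappa\lambda_j^{\kappa-1}\ \ge\ \kappa. \tag{7}
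$$

Set $\gamma:=d$ if $m\le n$, and $\gamma:=n-1+\kappa$ if $m>n$.

**Lemma 2.** *For $0<t\le1$, let $M_t:=\min\{M,t^{-1/2}\}$. Then*

$$
\nu_\kappa\{X\le2t\}\ge c\,\kappa\,t^{d/2}M_t^{-\gamma},
$$

*where $c$ depends only on $n$ and $m$.*

**Proof.** Take $w,T,v_j,u$ from Lemma 1, and let $q=|T|-1$. Put

$$
s=\sqrt t/M_t=\max\{\sqrt t/M,\ t\}\le1,\qquad A=w+s(\Lambda_T-w)\subseteq\Lambda_T.
$$

On $A$, convexity and $X(w)=0$ give $X\le s/2$, while Lemma 1(a) gives $X\le2M^2s^2$. For either value of $s$, it follows that $X\le2t$ on $A$.

(i) Suppose that $q\le n-1$, which always holds if $m\le n$. By (7), $\nu_\kappa(A)\ge c\kappa s^q$. If $m\le n$, then $s^q\ge s^d=t^{d/2}M_t^{-\gamma}$. If $m>n$, then $s^q\ge s^{n-1}\ge t^{n/2}M_t^{-\gamma}$.

(ii) Suppose that $q=n$, so that $m>n$ and $d=n$. The conditions

$$
\sum_{j\in T}a_j=0,\qquad\sum_{j\in T}a_jv_j\in\mathbb Ru
$$

are $n$ homogeneous linear equations in $n+1$ unknowns. Take a nonzero solution $a$, extended by zero outside $T$, and scale it so that $\max_{j\in T}|a_j|/w_j=1$. Let $i$ attain this maximum.

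By Lemma 1(c), $\|\sum_ja_jv_j\|=|\sum_ja_ju^Tv_j|\le2$. The segment $I=\{w+\zeta a:|\zeta|\le\sqrt t\}$ lies in $\Lambda_T$, and Lemma 1(a) gives $X\le2t$ on $I$. By convexity, $X\le2t$ on $B=\frac12(A+I)$.

The set $A$ contains an $n$-dimensional ball of radius $cs$, and $I$ has length at least $2\sqrt t\,w_i$. With $\ell=w_i+1/M_t$, we obtain

$$
\operatorname{vol}_n(B)\ge c\,s^{n-1}(s+\sqrt t\,w_i)=c\,s^{n-1}\sqrt t\,\ell .
$$

On $B$ we have $\lambda_i\le\frac12(3w_i+s)\le2\ell$. Applying (7) to the pair $(T,i)$ yields

$$
\nu_\kappa(B)\ge c\kappa\,s^{n-1}\sqrt t\,\ell^{\kappa}\ge c\kappa\,t^{n/2}M_t^{-(n-1+\kappa)}.\qquad\square
$$

**Theorem 1.** *Assume (N), and let $K\ge3$.*

*(a) For every $p\ge0$, $\ \Delta_K\le C(1+\mathbb E\delta^p)\,\omega_p(K)$.*

*(b) If $g_1=\dots=g_m$, or if (1) has a solution, then $\Delta_K\le CK^{-2/d}$, with no condition on $\delta$.*

**Proof.** Take $x=x^*$, and draw $\lambda^1,\dots,\lambda^K$ independently from $\nu_\kappa$. Write $\mathbb E_\lambda$ for expectation over this draw. For almost every $\xi$, Lemma 2 shows that the event $\min_kX(\lambda^k)>2t$ has probability at most

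$$
\exp\big(-c\kappa K\,t^{d/2}M_t^{-\gamma}\big),\qquad 0<t\le1.
$$

For $t>1$ the event is empty. We integrate in $t$, using first $M_t\le M$ and then $M_t\le t^{-1/2}$:

$$
\mathbb E_\lambda\min_kX(\lambda^k)\le C\min\Big\{M^{2\gamma/d}(\kappa K)^{-2/d},\ (\kappa K)^{-2/(d+\gamma)}\Big\}. \tag{8}
$$

The constant is independent of $\kappa$, because the powers of $t$ in the two exponentials lie in $[\frac12,d]$.

Let $p'=\min\{p,2\gamma/d\}$. Bound the minimum in (8) by the geometric mean that gives weight $p'd/(2\gamma)$ to the first term. Since $M\le1+2\delta$, this gives

$$
\mathbb E_\lambda\min_kX(\lambda^k)\le C(1+2\delta)^{p'}(\kappa K)^{-(2+p')/(d+\gamma)}.
$$

Now integrate over $\xi$. By Fubini's theorem, some deterministic choice of the $K$ weights satisfies the integrated bound. Using this choice and $x^*$ in (4), we obtain from (3) that

$$
\Delta_K\le C(1+\mathbb E\delta^p)\,(\kappa K)^{-(2+p')/(d+\gamma)}. \tag{9}
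$$

It remains to choose $\kappa$.

- If $m\le n$, take $\kappa=1$. Then $\gamma=d$ and $p'=\min\{p,2\}$, as required.
- If $m>n$ and $p>p_c$, take the positive constant $\kappa=\min\{1,\ np/2-n+1\}$. Then $p'=2\gamma/n$, and $(2+p')/(n+\gamma)=2/n$.
- If $m>n$ and $p\le p_c$, take $\kappa=1/\ln K$. Then $p'=p$ and $d+\gamma=2n-1+\kappa$. Since $1\le(K/\ln K)^\kappa\le\exp(1)$, replacing $2n-1+\kappa$ by $2n-1$ in (9) changes only the constant.

This proves (a). If (1) has a solution, then $\Theta(x^*)=0$, so $G(x^*,\xi)=0$ almost surely. In both cases of (b), Lemma 1(b) therefore gives $M=1$ almost surely. The same argument, with $\kappa=1$ and the first term of (8), proves (b). $\square$

**Remark 1.** The exponential penalty that motivates [1] is common to all criteria. As long as (N) holds, Theorem 1(b) applies to it with a constant independent of the penalty parameter.

### 4.2. Matching Lower Bounds

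Our examples share one affine, strongly monotone mapping, and their criteria differ only in the mixed terms. Let $\tau=1/24$, and define

$$
\psi(t)=\begin{cases}0,&t\le-\tau,\\ (t+\tau)^2/(4\tau),&|t|\le\tau,\\ t,&t\ge\tau.\end{cases}
$$

This function is nonnegative, convex and continuously differentiable, with $0\le\psi'\le1$.

Call a family $b=(b_1,\dots,b_m)$ of vectors in $\mathbb R^n$ *admissible* if $e^Tb_j\ge\frac14$ for all $j$ and $b_w=e/2$ for some $w\in\Lambda$. Let $\xi=(\sigma,b)$, where $b$ is a random admissible family and $\sigma$ is an independent uniform sign. Consider

$$
D=\mathbb R^n,\qquad F_j(x,\xi)=x-\sigma e,\qquad g_j(y,\xi)=\psi\big(2\tau+b_j^T(\sigma y-e/2)\big). \tag{10}
$$

Write $|b|:=\max_j\|b_j\|$, and note that $\delta\le|b|$.

**Lemma 3.** *Problem (10) satisfies (N) with $x^*=0$, and*

$$
\Delta_K\ge\frac12\inf_{\lambda^1,\dots,\lambda^K\in\Lambda}\mathbb E\min_k\Big(\min\big\{\|b_{\lambda^k}-e/2\|,\ \tau/|b|\big\}\Big)^2. \tag{11}
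$$

**Proof.** At $y=0$, the argument of $\psi$ is at most $2\tau-\frac18=-\tau$. Hence $g_j(0,\xi)=0$, $\nabla g_j(0,\xi)=0$ and $\|F_j(0,\xi)+\nabla g_j(0,\xi)\|=1$. Expanding (2) gives

$$
h(x,\lambda,\xi)=\tfrac12\|x\|^2-\sigma e^Tx+g_\lambda(x,\xi)+h(0,\lambda,\xi). \tag{12}
$$

With the substitution $\sigma y=e/2+z$,

$$
h(0,\lambda,\xi)=\max_z\Big\{\tfrac38+\tfrac12e^Tz-\tfrac12\|z\|^2-\sum_j\lambda_j\psi(2\tau+b_j^Tz)\Big\}.
$$

For $\|z\|\le\tau/|b|$, every argument of $\psi$ is at least $\tau$. On this ball, the expression in braces equals

$$
\tfrac7{24}-(b_\lambda-e/2)^Tz-\tfrac12\|z\|^2.
$$

For $\lambda=w$, the point $z=0$ is a local maximizer, and a global one by concavity. Thus $h(0,w,\xi)=\frac7{24}$. For general $\lambda$, take $z$ opposite to $b_\lambda-e/2$ and of length $\min\{\|b_\lambda-e/2\|,\tau/|b|\}$. This gives

$$
h(0,\lambda,\xi)\ge\tfrac7{24}+\tfrac12\big(\min\{\|b_\lambda-e/2\|,\ \tau/|b|\}\big)^2. \tag{13}
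$$

In particular, $G(0,\xi)=\frac7{24}$ in every scenario.

Since $g_j\ge0$ and $\mathbb E\sigma=0$, (3) and (12) give $\Theta(x)\ge\frac7{24}+\frac12\|x\|^2$. So $0$ minimizes $\Theta$, and $V_\infty=\frac7{24}$. For the same reasons, the objective of (4) is at least $\mathbb E\min_kh(0,\lambda^k,\xi)$ for every $x$. Now (13) implies (11). $\square$

For $M\ge2$, put $N(M):=M^{2d}$ if $m\le n$, and $N(M):=M^{2n-1}\ln M$ if $m>n$.

**Lemma 4.** *For every $M\ge2$ there is a distribution $P_M$ of admissible families with $|b|\le2M$ such that, for all $\lambda\in\Lambda$ and $0<\eta\le\tau/2$,*

$$
P_M\big(\|b_\lambda-e/2\|\le\eta/M\big)\le C_0\,\eta^d/N(M),
$$

*where $C_0$ depends only on $n$ and $m$.*

**Proof.** Let $q=\min\{m,n\}-1$, and take $w_1,\dots,w_q$ independent and uniform on $[0,1/(2n)]$. Write $w'=\sum_{j\le q}w_je_j$ and $\lambda'=\sum_{j\le q}\lambda_je_j$. Both vectors are orthogonal to $e$, and $\|w'\|\le\frac12$.

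(i) If $m\le n$, then $q=d=m-1$. Put $w_m=1-\sum_{j\le q}w_j$ and

$$
b_j=e/2+M(e_j-w')\quad(j<m),\qquad b_m=e/2-Mw'.
$$

Then $b_\lambda-e/2=M(\lambda'-w')$, so $b$ is admissible. Also $|b|\le2M$. The event in the lemma confines each of $w_1,\dots,w_q$ to an interval of length $2\eta/M^2$. Its probability is at most $(4n\eta/M^2)^d$.

(ii) If $m>n$, then $q=n-1$. Independently draw $w_n$ with density $1/(t\ln M)$ on $[1/(2M),1/2]$. Put $w_m=1-\sum_{j\le n}w_j\ge0$, and set any other entries of $w$ to zero. Define

$$
b_j=\frac e4-Mw'+\begin{cases}Me_j,&j<n,\\ e/(4w_n),&j=n,\\ 0,&j>n.\end{cases}
$$

Then $|b|\le2M$, $e^Tb_j\ge\frac14$, and

$$
b_\lambda-\frac e2=M(\lambda'-w')+\frac14\Big(\frac{\lambda_n}{w_n}-1\Big)e.
$$

Thus $b$ is admissible. The event again confines each of $w_1,\dots,w_{n-1}$ to an interval of length $2\eta/M^2$. It also forces $|\lambda_n/w_n-1|\le4\eta/M\le\frac12$. This is impossible if $\lambda_n=0$, and otherwise confines $\ln w_n$ to an interval of length at most $16\eta/M$. The probability is therefore at most

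$$
\Big(\frac{4n\eta}{M^2}\Big)^{n-1}\frac{16\eta}{M\ln M}.\qquad\square
$$

We can now prove the main result.

**Theorem 2.** *Fix $n\ge1$, $m\ge2$, $p\ge0$, $r\in[0,1]$ and $\beta\in(0,1)$. For every $K\ge3$,*

$$
c\,\omega_p(K)\le\sup\Delta_K\le C\,\omega_p(K),
$$

*where the supremum is over all problems satisfying (N) and (B$_p$). The lower bound already holds for problems of the form (10) with compactly supported $\xi$, and its constant does not depend on $r$ or $\beta$.*

**Proof.** The upper bound follows from Theorem 1(a).

For the lower bound, let the law of $b$ be a mixture of laws of admissible families in which $P_M$ has weight $\pi$. Suppose that

$$
0<\eta\le\tau/2,\qquad 2C_0\eta^dK\le N(M). \tag{14}
$$

Fix any $K$ weights. By Lemma 4 and the union bound, with $P_M$-probability at least $\frac12$ all of them satisfy $\|b_{\lambda^k}-e/2\|>\eta/M$. Moreover, $\tau/|b|\ge\eta/M$ under $P_M$. Lemma 3 gives

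$$
\Delta_K\ge\frac{\pi\eta^2}{4M^2}. \tag{15}
$$

Let $c_p=1-2^{-p}$ for $p>0$, and $c_0=1$. Take $\pi=c_p(2M)^{-p}$, and put the remaining mass on the family $b_1=\dots=b_m=e/2$. The support is compact. For $p>0$,

$$
\mathbb E\delta^p\le\pi(2M)^p+2^{-p}=1,
$$

so (B$_p$) holds. Inequality (15) becomes $\Delta_K\ge c\eta^2M^{-2-p}$.

If $p>p_c$, choose $M=2$ and $\eta=\eta_0K^{-1/d}$, with a constant $\eta_0$ small enough for (14). Then $\Delta_K\ge cK^{-2/d}$.

If $p\le p_c$, choose

$$
M=M(K):=\begin{cases}2K^{1/(2d)},&m\le n,\\ 2(K/\ln K)^{1/(2n-1)},&m>n.\end{cases}
$$

Then $N(M)\ge cK$; in the second case this uses $K/\ln K\ge\sqrt K$. Hence (14) holds for a sufficiently small constant $\eta$, and $\Delta_K\ge cM^{-2-p}\ge c\,\omega_p(K)$. $\square$

The problems in this proof depend on $K$. Up to a logarithmic factor, one problem serves for all $K$.

**Corollary 1.** *Every problem satisfying (N) and $\mathbb E\delta^2<\infty$ has $\Delta_K=O(K^{-2/d})$. For every $0\le p<p_c$, there is a single problem of the form (10), satisfying (N) and (B$_p$), with*

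$$
\Delta_K\ge c\,\omega_p(K)/\ln^2K\qquad\text{for all }K\ge3.
$$

*For this problem, $K^{2/d}\Delta_K\to\infty$.*

**Proof.** The first assertion is Theorem 1(a) with $p=2$.

For the second, give $P_{2^l}$ the weight $\pi_l=c_p2^{-(l+1)p}/(2l^2)$ for each $l\ge1$. Put the remaining mass on $b_1=\dots=b_m=e/2$. Since $\sum_l1/(2l^2)<1$, this is a probability distribution and (B$_p$) holds.

Given $K$, take the least $l$ with $2^l\ge M(K)$. Then $2^l\le2M(K)$ and $l\le C\ln K$. Since $N$ is increasing, (14) holds at $M=2^l$ with the same constant $\eta$ as before, and (15) gives the stated bound. Finally, for $p<p_c$, the decay exponent in (5) is strictly smaller than $2/d$. $\square$

**Remark 2.** When $m\le n$, the second moment in (A2) is thus exactly what guarantees the rate $K^{-2/d}$ under (N). When $m>n$, every moment above $2-2/n$ suffices. At $p=2-2/n$, the worst-case error is larger by a factor of order $(\ln K)^{2/n}$.

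### 4.3. Errors in the Optimal Decisions

The preceding lower bounds concern optimal values. We now show that Theorem 1(b) is sharp, and that in its setting the error reaches the decisions.

**Theorem 3.** *For every $K\ge1$ there is a problem satisfying (N), with compactly supported $\xi$ and*

$$
D=\mathbb R^n,\qquad g=0,\qquad F_j(x,\xi)=\mu(\xi)x+f_j(\xi),\qquad \tfrac1{96d}\le\mu(\xi)\le1,
$$

*whose unique solution is $0$ and which has the following properties for all $r$ and $\beta$. The infimum in (4) is attained, and $\Delta_K\ge cK^{-2/d}$. Every optimal decision $x$ of (4) satisfies*

$$
\|x\|\ge\frac{K^{-1/d}}{32d}
$$

*and violates the inequality in (1) with probability at least $\frac12$.*

**Proof.** Let $Q=\lfloor K^{1/d}\rfloor$ and $\varepsilon=1/Q$, so that $K^{-1/d}\le\varepsilon\le2K^{-1/d}$. Put $\eta=1/(32d)$ and $\mu_0=\eta/3$.

Let $w$ be uniform on $[0,1/d)^d$, placed in the first $d$ coordinates of $\mathbb R^n$. Obtain $\hat w$ by rounding each coordinate down to a multiple of $1/(dQ)$. Then $\rho:=\frac12\|w-\hat w\|\le\varepsilon$. Choose an orthogonal matrix $U$ with $U(w-\hat w)=2\rho e$, measurably in $w$. A Householder reflection or the identity will do.

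With probability $\frac12$, set $\mu=\mu_0$ and $f_1=\dots=f_m=0$. Otherwise, set

$$
\mu=\max\{\mu_0,\rho/\varepsilon\},\qquad f_j=\tfrac12U(e_j-w)\quad(j\le d),\qquad f_j=-\tfrac12Uw\quad(j>d).
$$

Take $\xi=(\mu,f_1,\dots,f_m)$. In scenarios of the second kind,

$$
F_\lambda(x,\xi)=\mu x+\tfrac12U(\lambda'-w),\qquad\lambda':=\sum_{j\le d}\lambda_je_j.
$$

Since $m>d$, every point of the cube equals $\lambda'$ for some $\lambda\in\Lambda$. Hence $0$ solves every scenario, and it is the only solution in the scenario of the first kind. Thus $V_\infty=0$, and (N) holds because $\|f_j\|\le1$.

The objective of (4) is continuous. By (3) and the scenario of the first kind, it is at least $\mu_0^2\|x\|^2/4$. Its infimum is therefore attained.

Now take $x=\varepsilon e$ and the $Q^d\le K$ weights corresponding to the possible values of $\hat w$. In a scenario of the second kind, the weight with $\lambda'=\hat w$ gives $F_\lambda=(\mu\varepsilon-\rho)e$, whose norm is at most $\mu_0\varepsilon$. The same bound holds in the scenario of the first kind. Therefore

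$$
V_K\le\tfrac12\mu_0^2\varepsilon^2=\eta^2\varepsilon^2/18. \tag{16}
$$

On the other hand, every fixed $\lambda$ satisfies

$$
\mathbb P\big(\|\lambda'-w\|\le4\eta\varepsilon\big)\le(8d\eta\varepsilon)^d\le\frac1{2K}.
$$

Suppose that $\|x\|\le\eta\varepsilon$, and fix any $K$ weights. With probability at least $\frac14$, the scenario is of the second kind and all the weights satisfy $\|F_{\lambda^k}(x,\xi)\|\ge2\eta\varepsilon-\eta\varepsilon$. By (3), the objective is then at least $\eta^2\varepsilon^2/8$, which exceeds (16).

Every optimal decision thus has $\|x\|>\eta\varepsilon$. It fails in the scenario of the first kind, and $\Delta_K=V_K\ge\mu_0^2\eta^2\varepsilon^2/4$. $\square$

**Remark 3.** These results are consistent with Theorems 3 and 4 of [1], which concern convergence to minimizers of the one-weight model. Example 1 and Theorem 3 show that such minimizers need not solve the SMVVIP, even when it has a unique solution.

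## 5. Conclusions

A deterministic weight does not give an equivalent form of the SMVVIP, and no fixed finite number of weights does. For fixed $n$ and $m$, and with bounded first-order data at an optimal decision, the worst-case value error of the $K$-weight model has the order (5). The classical quantization rate holds when the mixed terms coincide, when the problem is solvable, or when the mixed terms have enough moments. Below the critical moment, distinct mixed terms lower the exponent.

We proved lower bounds on the decisions only for solvable problems. Whether the slower rates in (5) also govern the suboptimality of the decisions remains open, as does the sharp dependence of the constants on $n$ and $m$.

## References

1. Luo, M.; Du, M.; Zhang, Y. Deterministic bi-criteria model for solving stochastic mixed vector variational inequality problems. *Mathematics* **2023**, *11*, 3376.
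2. Zhao, Y.; Zhang, J.; Yang, X.; Lin, G.H. Expected residual minimization formulation for a class of stochastic vector variational inequalities. *J. Optim. Theory Appl.* **2017**, *175*, 545–566.
3. Luo, M.J.; Zhang, K. Convergence analysis of the approximation problems for solving stochastic vector variational inequality problems. *Complexity* **2020**, *2020*, 1203627.
4. Dong, D.; Tang, G.; Qiu, H. On the unconstrained optimization reformulations for a class of stochastic vector variational inequality problems. *J. Inequal. Appl.* **2023**, doi:10.1186/s13660-023-03011-2.
5. Yang, X.M.; Zhao, Y.; Lin, G.H. Deterministic bicriteria model for stochastic variational inequalities. *J. Oper. Res. Soc. China* **2018**, *6*, 507–527.
6. Fukushima, M. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.* **1992**, *53*, 99–110.
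7. Charitha, C.; Dutta, J. Regularized gap functions and error bounds for vector variational inequalities. *Pac. J. Optim.* **2010**, *6*, 497–510.
8. Tanabe, H.; Fukuda, E.H.; Yamashita, N. New merit functions for multiobjective optimization and their properties. *arXiv* **2020**, arXiv:2010.09333.
9. Bertsimas, D.; Caramanis, C. Finite adaptability in multistage linear optimization. *IEEE Trans. Autom. Control* **2010**, *55*, 2751–2766.
10. Kedad-Sidhoum, S.; Medvedev, A.; Meunier, F. Finite adaptability in two-stage robust optimization: Asymptotic optimality and tractability. *arXiv* **2023**, arXiv:2305.05399.
11. Kurtz, J. Bounding the optimal number of policies for robust K-adaptability. *arXiv* **2024**, arXiv:2409.12630.
12. Rezaei, Z.; Wei, N.; Han, E. Scalable finite adaptability via polyhedral partition and learning. *arXiv* **2026**, arXiv:2606.06927.
13. Graf, S.; Luschgy, H. *Foundations of Quantization for Probability Distributions*; Lecture Notes in Mathematics 1730; Springer: Berlin, Germany, 2000.
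14. Rockafellar, R.T.; Uryasev, S. Optimization of conditional value-at-risk. *J. Risk* **2000**, *2*, 21–42.
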